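# Sample size thresholds for posterior normality of the heavy-tailed generalized extreme value distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the shape $\xi_0>-1/2$ is fixed, the posterior distribution of the generalized extreme value (GEV) parameters is asymptotically normal. We determine how far this extends to heavy tails by letting $\xi_0\in[1,n]$ vary with the size $n$ of an i.i.d. GEV sample. The prior is $g(\xi)/\tau$, where $\tau$ is the scale and $g$ is locally bounded, regularly varying, and positive and continuous for $\xi>0$. In scale, location and shape coordinates, the posterior is asymptotically normal in total variation, in probability, if and only if $\Gamma(2\xi_0+3)/n\to0$. With the lower endpoint in place of the location, the condition becomes $\limsup\xi_0/\log n\le1/2$. When $\liminf\xi_0/\log n>1/2$, no injective reparameterization chosen independently of the data makes the posterior approximately normal. We also identify non-normal limits at the first threshold and beyond the second.

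**Keywords:** Bernstein–von Mises theorem; non-regular parametric families; reparameterization

## 1 Introduction

The generalized extreme value (GEV) family is the usual model for block maxima, and its large-sample theory is now well developed. Zhang and Shaby (2021) show that the posterior is asymptotically normal for every fixed shape $\xi_0>-1/2$, and they use simulations at small shapes to ask how many observations this takes. Their theorem places no upper limit on $\xi_0$. In this paper, we show that the required sample size grows factorially with $\xi_0$. A change of coordinates reduces the growth to exponential, and no change of coordinates improves the exponent.

Consider a sample with log-likelihood $L_n$ and a local maximum likelihood estimator (MLE) $\hat\phi_n$. Posterior normality says that the posterior is close to the Laplace approximation $N(\hat\phi_n,\{-L_n''(\hat\phi_n)\}^{-1})$. Kasprzak et al. (2022) and Katsevich (2023) bound the error in smooth models. Part of the error comes from the coordinates and part from the model itself (Bates and Watts, 1980; Kass and Slate, 1994). The choice of coordinates also affects posterior computation for extremes (Moins et al., 2022).

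The support of the GEV depends on its parameters, so classical theory does not apply directly. Dombry (2015) established consistency of the local MLE, Bücher and Segers (2017) its asymptotic normality, and Northrop and Attalides (2016) conditions for posterior propriety. Posterior normality has since been obtained for block maxima (Padoan and Rizzelli, 2022), time series (Carl et al., 2025) and threshold exceedances (Dombry et al., 2023). These asymptotic results concern a fixed shape or a compact set of shapes. The known failures of normality occur for short tails, where the density vanishes too slowly at the upper endpoint (Smith, 1985).

With $\theta=(\tau,\mu,\xi)$, the GEV distribution function is
$$P_\theta(y)=\exp\left[-\{1+\xi(y-\mu)/\tau\}^{-1/\xi}\right],\qquad 1+\xi(y-\mu)/\tau>0,$$
interpreted by continuity at $\xi=0$. Put $\sigma=\tau/\xi$, $\beta=\mu-\sigma$ and $\eta=(\tau,\beta,\xi)$. For $\xi>0$, a GEV variable has the form $\beta+\sigma E^{-\xi}$ with $E$ standard exponential, so $\beta$ is its lower endpoint. Zhang and Shaby (2021) pass freely between $\theta$ and $\eta$, which is harmless for fixed $\xi_0>0$. We find that the two parameterizations behave very differently as $\xi_0$ grows.

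## 2 Main results

We use the improper priors of Zhang and Shaby (2021), with positivity and continuity made explicit.

**Condition 1.** The prior density on $\Theta=\{\theta:\tau>0,\ \xi>-1/2\}$ is $g(\xi)/\tau$. The function $g\ge0$ is measurable, bounded on bounded sets, positive and continuous on $(0,\infty)$, and regularly varying at infinity.

Let $Y_1,\dots,Y_n$ be i.i.d. from $P_{\theta_0}$, where $\theta_0$ may depend on $n$. Let $Y_{(1)}<\dots<Y_{(n)}$ be the order statistics and $\Pi_n$ the posterior. Write
$$l=\log n,\qquad c_n=\frac{\xi_0}{l},\qquad \Lambda_n=\frac{\Gamma(2\xi_0+3)}{n},\qquad J_n=n\int_0^l x^{2\xi_0}e^{-x}\,dx .$$

For an injective Borel map $\psi:\Theta\to\mathbb R^3$, let $D_n(\psi)$ be the total variation distance from the posterior law of $\psi(\theta)$ to the set of all nondegenerate normal laws. We say that $D_n$ *stays away from zero* if $\lim_{\delta\downarrow0}\limsup_nP(D_n\le\delta)=0$.

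For $\psi=\theta$ or $\eta$, let $d_n(\psi)\ge D_n(\psi)$ be the distance to the Laplace approximation in those coordinates. The local MLE is the stationary point of $L_n$ nearest to $\theta_0$ in the coordinates $h$ of Section 4.1. A distance is set to $1$ if the posterior or the approximation is undefined.

**Theorem 2.1.** *Assume Condition 1 and $1\le\xi_0\le n$.*

*(i) If $\Lambda_n\to0$, then $d_n(\theta)\to0$ in probability. If $\liminf\Lambda_n>0$, then $D_n(\theta)$ stays away from zero.*

*(ii) If $\limsup c_n\le1/2$, then $d_n(\eta)\to0$ in probability.*

*(iii) If $\liminf c_n>1/2$, then $D_n(\psi_n)$ stays away from zero for every sequence of nonrandom injective Borel maps $\psi_n:\Theta\to\mathbb R^3$. The maps may depend on $\theta_0$.*

To describe what replaces normality, define the following affine functions of $\theta$, with hats denoting the local MLE:
$$X_1=\frac{\sqrt n}{\xi_0}\Big(\frac\tau{\hat\tau}-\frac\xi{\hat\xi}\Big),\quad X_2=\sqrt n\Big(1-\frac\xi{\hat\xi}\Big),\quad X_3=\frac{\sqrt{J_n}}{\sigma_0}\Big\{\mu-\hat\mu-\hat\sigma\Big(\frac\tau{\hat\tau}-\frac\xi{\hat\xi}\Big)\Big\}.$$
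Let $(U_1,U_2)\sim N(0,\mathcal I^{-1})$ and $U_3\sim N(0,1)$ be independent, where $\gamma$ is Euler's constant and
$$\mathcal I=\begin{pmatrix}1&1-\gamma\\1-\gamma&(1-\gamma)^2+\pi^2/6\end{pmatrix}.$$
For $0<\alpha<2$, let $\chi_1<\chi_2<\cdots$ be a Poisson process on $(0,\infty)$ with mean function $x^\alpha$. Set $Z_\alpha(t)=0$ for $t\le-\chi_1$, and otherwise
$$Z_\alpha(t)=\lim_{R\to\infty}e^{R^\alpha-(R+t)^\alpha}\prod_{\chi_k\le R}(1+t/\chi_k)^{\alpha-1}.$$
The limit exists in probability (Appendix D).

**Theorem 2.2.** *Assume Condition 1 and $1\le\xi_0\le n$.*

*(a) If $\Lambda_n\to\Lambda\in(0,\infty)$, the posterior law of $(X_1,X_2,X_3)$ converges in total variation, in probability, to the law of*
$$\big(U_1,\ U_2,\ U_3+\tfrac12\sqrt\Lambda\,U_1U_2\big).$$
*Moreover, $d_n(\theta)\to\mathbb E\{2\Phi(\sqrt\Lambda\,|U_1U_2|/4)-1\}$ in probability, where $\Phi$ is the standard normal distribution function.*

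*(b) If $\Lambda_n\to\infty$ and $\limsup c_n\le1/2$, then $D_n(\theta)\to1$ in probability.*

*(c) If $c_n\to c\in(1/2,\infty)$, the posterior density of $t=l^{\xi_0}(\beta_0-\beta)/\sigma_0$ converges in distribution, as a random element of $L^1(\mathbb R)$, to $Z_{1/c}/\int Z_{1/c}$.*

*(d) If $c_n\to\infty$, the posterior law of*
$$V=\frac1{c_n}\log\frac{Y_{(2)}-Y_{(1)}}{Y_{(1)}-\beta}$$
*converges in total variation, in probability, to the standard exponential law. Here $V$ is defined on $\{\xi>0\}$, whose posterior mass tends to $1$ in probability.*

In (a), the marginal limit of $X_3$ is not normal, so even the weak convergence asserted by Zhang and Shaby (2021) fails along such sequences. Their conclusion therefore holds in probability uniformly over $1\le\xi_0\le\bar\xi_n$ exactly when $\Gamma(2\bar\xi_n+3)=o(n)$. In the range (b), the same posterior is asymptotically normal in $\eta$ and asymptotically singular to every normal law in $\theta$.

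Section 3 gives one criterion for posterior normality and one that rules it out in all coordinates. Section 4 verifies them for the GEV, with the longer calculations deferred to the appendices. Section 5 discusses the thresholds.

## 3 Conditions for and against asymptotic posterior normality

The first criterion is a version of the conditions of Chen (1985) in which the neighborhoods are random and shrink with $n$.

**Lemma 3.1.** *Let $L_n(h)$ be a log-likelihood in local coordinates $h\in\mathbb R^3$, twice continuously differentiable on random compact convex sets $B_K$, $K\ge1$. Suppose the following hold, the first two for every $K$.*

*(C1) $L_n'(0)=O_p(1)$. With probability tending to one, $B_K$ contains the ball $\|h\|\le K$. Uniformly on that ball, $-L_n''$ converges in probability to a fixed positive definite matrix $H_*$.*

*(C2) For some $\lambda_K>0$, $-L_n''\ge\lambda_KI$ on $B_K$ with probability tending to one. The prior density divided by its value at $0$ tends to $1$ uniformly on $B_K$.*

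*(C3) $\lim_{K\to\infty}\limsup_n\mathbb E\,\Pi_n(B_K^c)=0$.*

*Then, with probability tending to one, the stationary point $\hat h$ nearest to $0$ exists and is a local maximizer. It is $O_p(1)$, and the posterior law of $h-\hat h$ converges in total variation, in probability, to $N(0,H_*^{-1})$.*

The second criterion compares the posteriors $\Pi_n^y$ and $\Pi_n^{y'}$ from two possible samples. Norms of measures denote total variation distance.

**Lemma 3.2.** *Let $T_n$ be real statistics with a continuous limit law. Suppose the following hold.*

*(O1) For every $\epsilon>0$ there are $m$ and $\delta>0$ such that, for large $n$, some $m$ events cover probability $1-\epsilon$, and $\|\Pi_n^y-\Pi_n^{y'}\|\le1-\delta$ whenever $y,y'$ lie in the same one of them.*

*(O2) For all $\epsilon,r>0$ there is $\delta>0$ such that, for large $n$, some event of probability at least $1-\epsilon$ has the following property. If $y,y'$ lie in it and $T_n(y')\ge T_n(y)+r$, then $\Pi_n^{y'}$ gives mass at least $\delta$ to a $\Pi_n^y$-null set.*

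*Then $D_n(\psi_n)$ stays away from zero for all nonrandom injective Borel maps $\psi_n$.*

Both lemmas are proved in Appendix A. The second rests on the familiar fact that two sequences of normal laws which overlap are mutually contiguous. Conditions (O1) and (O2) say that the posteriors overlap without being contiguous, and no injective map can change that.

## 4 Proof of the thresholds for the GEV distributions

### 4.1 Curvature of the log-likelihood

The posterior is equivariant under increasing affine maps of the data. We may therefore take $\beta_0=0$ and $\sigma_0=1$, so that $Y_i=E_i^{-\xi_0}$ with $E_i$ i.i.d. standard exponential. Every assertion can be checked along subsequences, so we assume $c_n\to c\in[0,\infty]$ and $\xi_0\to\xi_*\in[1,\infty]$. Let $M_1>M_2$ be the two largest $E_i$. The pair $(M_1-l,M_2-l)$ has a limit law with a density.

On $\{\xi>0\}$, use the coordinates
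$$\kappa=\frac{\log\sigma}{\xi},\quad \rho=\frac{\xi_0}{\xi},\quad b=-\beta,\qquad h=\big(\sqrt n\,\kappa,\ \sqrt n(\rho-1),\ \sqrt{J_n}\,b\big).$$
Put $z_i=-\xi_0^{-1}\log(Y_i+b)$, $v_i=(Y_i+b)^{-1}$ and $\mathcal E_i=e^{\kappa+\rho z_i}=-\log P_\theta(Y_i)$. Then
$$L_n(\kappa,\rho,b)=n\log(\rho/\xi_0)+\sum_i\{\kappa+(\rho+\xi_0)z_i-\mathcal E_i\}.$$
Its first derivatives are
$$\partial_\kappa L_n=\sum(1-\mathcal E_i),\quad \partial_\rho L_n=\frac n\rho+\sum z_i(1-\mathcal E_i),\quad \partial_bL_n=\frac1\xi\sum v_i(\mathcal E_i-1-\xi),\tag{4.1}$$
and its second derivatives are given by
$$\begin{gathered}-\partial_\kappa^2L_n=\sum\mathcal E_i,\qquad-\partial_\kappa\partial_\rho L_n=\sum z_i\mathcal E_i,\qquad-\partial_\rho^2L_n=\frac n{\rho^2}+\sum z_i^2\mathcal E_i,\\ \partial_\kappa\partial_bL_n=\frac1\xi\sum v_i\mathcal E_i,\qquad\partial_\rho\partial_bL_n=\frac1{\xi_0}\sum v_i(\mathcal E_i-1+\rho z_i\mathcal E_i),\\ -\partial_b^2L_n=\frac{1+\xi}{\xi}\sum v_i^2\Big(\frac{\mathcal E_i}\xi-1\Big).\end{gathered}\tag{4.2}$$

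Define the boxes
$$B_K=\{|h_1|\le K,\ |h_2|\le K,\ b\in I_K\},\qquad I_K=\{b:|\log(1+b/Y_{(1)})|\le Kc_n\}.$$
We have $|\log(1+b/Y_i)|\le|\log(1+b/Y_{(1)})|$ and $\max_i|\log E_i|=O_p(l)$. Hence, uniformly in $i$ and on $B_K$,
$$|\log(v_i/E_i^{\xi_0})|\le Kc_n,\qquad|z_i-\log E_i|\le K/l,\qquad\mathcal E_i/E_i=1+o_p(1).\tag{4.3}$$

Let $H$ be the negative Hessian of $L_n$ in $h$. By (4.2), (4.3) and the law of large numbers, its upper left $2\times2$ block converges in probability to $\mathcal I$, uniformly on $B_K$, for every value of $c$.

The prior density in these coordinates is proportional to $g(\xi_0/\rho)\rho^{-3}$. Condition 1 and the uniform convergence theorem for regularly varying functions give
$$g(\xi)/g(\xi_0)\to1\quad\text{as }\xi/\xi_0\to1,\text{ uniformly in }\xi_0\ge1.\tag{4.4}$$
The prior thus satisfies the second part of (C2).

The remaining entries of $H$ involve sums of high powers of the $E_i$. The competition between the bulk and the largest terms of such sums is known from the random energy model; see Ben Arous et al. (2005). Appendix B proves the estimates we need.

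**Lemma 4.1.** *Let $c\le1/2$ and $\omega_n=J_n/l^{2\xi_0}$. Then $\omega_nc_n^2\to\infty$, and*
$$\sum E_i^{2\xi_0}=J_n\{1+o_p(1)\},\qquad\xi_0^{-1}\sum E_i^{\xi_0}(E_i-1-\xi_0)=O_p(\sqrt{J_n}).$$
*If also $\xi_0\to\infty$, then $\sum E_i^{2\xi_0}|E_i/\xi_0-2|=o_p(J_n)$.*

**Proposition 4.2.** *If $c\le1/2$, then (C1) and (C2) hold. If also $\xi_*=\infty$, then $H_*=\operatorname{diag}(\mathcal I,1)$.*

*Proof.* The gradient at $h=0$ is $O_p(1)$ by (4.1) and Lemma 4.1. Since $M_1^{\xi_0}=O_p(l^{\xi_0})$, on $\|h\|\le K$ we have
$$|b|/Y_{(1)}\le KM_1^{\xi_0}/\sqrt{J_n}=O_p(\omega_n^{-1/2})=o_p(c_n).$$
So this ball lies in $B_K$ with probability tending to one, and $v_i/E_i^{\xi_0}\to1$ uniformly on it.

Suppose $\xi_*=\infty$. By (4.3) and the Cauchy–Schwarz inequality, uniformly on $B_K$,
$$|H_{13}|+|H_{23}|\le\frac{O_p(1)}{\xi_0\sqrt{nJ_n}}\sum E_i^{\xi_0}(1+E_i)(1+|\log E_i|)=O_p(1/\xi_0).$$
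Writing $\mathcal E_i/\xi-1=1+(\mathcal E_i/\xi-2)$ and using Lemma 4.1 gives $H_{33}=J_n^{-1}\sum v_i^2+o_p(1)$ uniformly on $B_K$. This is at least $e^{-2Kc_n}+o_p(1)$ on $B_K$, and it equals $1+o_p(1)$ on the ball.

Suppose $\xi_*<\infty$. Then $c_n\to0$ and $J_n/n\to\Gamma(2\xi_*+1)$. By (4.3) and the law of large numbers, $H$ converges uniformly on $B_K$ to a rescaling of the Fisher information at $\xi_*$. That matrix is positive definite because the scores $1-E$, $1+(1-E)\log E$ and $E^{\xi_*}(E-1-\xi_*)$ are linearly independent. ∎

### 4.2 Concentration of the posterior distribution

**Proposition 4.3.** *Under Condition 1 and $1\le\xi_0\le n$, the posterior is proper with probability tending to one, and (C3) holds.*

The proof is in Appendix C. Zhang and Shaby (2021) bound the likelihood integral explicitly on five regions, with constants that depend on $\xi_0$. We obtain uniformity by combining the invariance identity of Pitman (1939) and Hora and Buehler (1966) with the usual testing argument (van der Vaart, 1998, Chapter 10). The test is based on an estimator of the type introduced by Pickands (1975).

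### 4.3 The two parameterizations

Let $c\le1/2$. By Lemma 3.1, the posterior law of $k=h-\hat h$ converges to $N(0,H_*^{-1})$.

We use two elementary facts. First, suppose laws converge in total variation to a law with a density, and injective maps converge in $C^1$ on compact sets to a diffeomorphism. Then the image laws converge in total variation, by the change of variables formula and Scheffé's lemma. Second, at a stationary point the Hessian transforms by the Jacobian alone. The Laplace approximation in new coordinates is therefore the image of the old one under the linearized change of coordinates.

*Proof of Theorem 2.1(ii).* Direct substitution gives
$$X_1=\frac{\sqrt n}{\xi_0}\frac{\hat\rho}\rho\left[\exp\Big\{\frac{\xi_0}{\sqrt n}\Big(\frac{h_1}\rho-\frac{\hat h_1}{\hat\rho}\Big)\Big\}-1\right],\qquad X_2=\frac{k_2}\rho,\qquad\sqrt{J_n}(\beta-\hat\beta)=-k_3 .$$
These are affine coordinates for $\eta$. Since $\xi_0/\sqrt n\to0$, they converge in probability to $(k_1,k_2,-k_3)$, in $C^1$ on compact sets. The posterior and the Laplace approximation therefore have the same limit. ∎

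For $\theta$, use $\mu=\beta+\tau/\xi$ and the identity
$$\frac{1+p}{1+q}=1+(p-q)-\frac{q(p-q)}{1+q},\qquad p=\frac\tau{\hat\tau}-1,\quad q=\frac\xi{\hat\xi}-1 .$$
It gives the exact formula
$$X_3=-k_3+a_n\,\hat\sigma\,\frac\rho{\hat\rho}\,X_1X_2,\qquad a_n=\frac{\xi_0\sqrt{J_n}}n,\tag{4.5}$$
in which $\hat\sigma\rho/\hat\rho\to1$ in probability, in $C^1$ on compact sets. The posterior thus lies along a curved sheet, and $a_n$ measures the bending of the sheet relative to its thickness.

*Proof of Theorem 2.2(a) and of the first part of Theorem 2.1(i).* If $\Lambda_n$ is bounded, then $c=0$ by Stirling's formula. Markov's inequality for the Gamma$(2\xi_0+1)$ law then gives $J_n\sim n\Gamma(2\xi_0+1)$. Hence $a_n\to0$ if $\Lambda_n\to0$, and $a_n\to\sqrt\Lambda/2$ if $\Lambda_n\to\Lambda>0$. In the latter case $\xi_*=\infty$.

Formula (4.5) now gives the limit of the posterior. The product $X_1X_2$ has zero gradient at $k=0$, so it is absent from the Laplace approximation. In case (a), conditionally on $(U_1,U_2)$, the two limits are unit normal laws with means $\sqrt\Lambda\,U_1U_2/2$ and $0$. This yields the stated distance. ∎

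*Proof of Theorem 2.2(b).* We first check that $a_n\to\infty$. If $2\xi_0+1\le l$, then $J_n\ge n\Gamma(2\xi_0+1)/2$, because a gamma median is below the mean. Hence $a_n^2\ge\Lambda_n/24$. Otherwise $J_n=\omega_nl^{2\xi_0}\ge l^{\,l-1}$ for large $n$, which exceeds every power of $n$.

Fix $\delta>0$ and let
$$A=\{|X_1|\le R,\ |X_2|\le R,\ |X_3/a_n-X_1X_2|\le\epsilon\}.$$
By (4.5), there is $R$ such that, for every $\epsilon>0$, $\Pi_n(A)\ge1-\delta/2$ with probability tending to one.

Suppose a normal law $N$ is within $1-\delta$ of the posterior law of $X$. With probability tending to one, its $(X_1,X_2)$ marginal is then within $1-\delta/2$ of $N(0,\mathcal I^{-1})$. By Appendix A, that marginal has a density bounded by a constant $C_\delta$. Under $N$, $X_3/a_n$ is an affine function of $(X_1,X_2)$ plus independent noise.

For any affine $f$, the set $\{|x_1x_2-f(x_1,x_2)|\le\epsilon\}$ has area at most $8R\sqrt\epsilon$ in $[-R,R]^2$. To see this, split according to whether the slope in $x_1$ exceeds $\sqrt\epsilon$ in absolute value. Conditioning on the noise gives $N(A)\le8C_\delta R\sqrt\epsilon$. For small $\epsilon$, this contradicts the choice of $N$. ∎

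### 4.4 Beyond the second threshold

Let $c\in(1/2,\infty]$, and put $Z_n(b)=\exp\{L_n(0,1,b)-L_n(0,1,0)\}$. Write $\bar h=(h_1,h_2)^T$, and let $S_n=O_p(1)$ be the gradient of $L_n$ in $\bar h$ at $h=0$.

**Proposition 4.4.** *Uniformly on $B_K$,*
$$L_n(\kappa,\rho,b)-L_n(0,1,0)=S_n^T\bar h-\tfrac12\bar h^T\mathcal I\bar h+\log Z_n(b)+o_p(1).$$

*Proof.* Take $K\ge2$ and $1/2<c'<\min(c,1)$. For $b\in I_K$ and large $n$,
$$|z_i-\log E_i|=\xi_0^{-1}|\log(1+b/Y_i)|\le(2K/l)\min(1,|b|/Y_i).$$
With probability tending to one, $M_1\le2l$ and $\xi_0/M_1\ge c'$. On that event,
$$|b|/Y_i\le e^{Kc_n}(E_i/M_1)^{\xi_0}\le\exp\{(\xi_0/M_1)(2K+E_i-M_1)\},$$
so $\min(1,|b|/Y_i)\le e^{c'(2K+E_i-M_1)}$. Since $\mathbb Ee^{c'E}<\infty$, we get $\sum|z_i-\log E_i|=O_p(n^{1-c'})$, uniformly on $I_K$.

At $(\kappa,\rho)=(0,1)$, the summands in the first two expressions of (4.1) have $z$-derivatives of order at most $l^2$ for $z\le\log2l$. The gradient in $\bar h$ at $(0,1,b)$ is therefore $S_n+O_p(l^2n^{1/2-c'})=S_n+o_p(1)$. The upper left block of $H$ tends to $\mathcal I$ uniformly, so a Taylor expansion in $\bar h$ finishes the proof. ∎

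**Proposition 4.5.** *(a) If $c<\infty$, then $\big(l^{\xi_0}Y_{(1)},\log Z_n(l^{-\xi_0}t)\big)$ converges in distribution to $\big(\chi_1,\log Z_{1/c}(t)\big)$, uniformly on compact subsets of $\{t>-\chi_1\}$.*

*(b) If $c=\infty$, let $V_0$ be the value of $V$ at $b=0$. Then $V_0=M_1-M_2+o_p(1)$ and $I_K=\{|V-V_0|\le K\}$. Uniformly on $I_K$, the measure $Z_n(b)\,db$ is proportional to $\{1+o_p(1)\}e^{-V}q_n(V)\,dV$. Here $0\le q_n\le1$ with probability tending to one, and $q_n(V)\to1\{V>0\}$ in probability, uniformly on $|V|\ge\epsilon$ for each $\epsilon>0$.*

The proof is in Appendix D.

*Proof of Theorem 2.2(c) and (d).* By Proposition 4.4, conditionally on $B_K$ the posterior density of $b$ is $\{1+o_p(1)\}Z_n/\int_{I_K}Z_n$. Proposition 4.5 gives the limit of this conditional law, and Proposition 4.3 lets us send $K\to\infty$. In (c), Proposition 4.3 also shows that the conditional limits are Cauchy in probability in $L^1$ as $K\to\infty$. This forces $\int Z_{1/c}<\infty$ almost surely. ∎

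*Proof of Theorem 2.1(iii).* We apply Lemma 3.2 with $T_n=l-M_1$.

For (O1), Propositions 4.3 and 4.4 show the following for large $K$. Outside an event of small probability, the posterior density of $(h_1,h_2,b)$ on $B_K$ is at least a positive constant times $Z_n(b)/\int_{I_K}Z_n$.

If $c<\infty$, then $Z_{1/c}$ is positive and continuous on $(-\chi_1,\infty)$. With high probability, the density of $(h_1,h_2,t)$ is therefore bounded below on $[0,1]^3$. This gives (O1) with $m=1$.

If $c=\infty$, use $w=-c_n^{-1}\log(l^{\xi_0}b)$ on $\{b>0\}$, a coordinate that does not depend on the sample. Choose $\zeta>0$ and $K$ so that, with high probability, $M_1-M_2\ge6\zeta$ and $|M_j-l|\le K/2$ for $j=1,2$. For $\zeta\le V\le V_0-\zeta$,
$$\frac{Y_{(1)}}{Y_{(1)}+b}=e^{-c_n(V_0-V)}\to0 .$$
Hence $w=V+M_2-l+o_p(1)$ and $dw/dV\to1$ on this range. The density of $(h_1,h_2,w)$ is therefore bounded below on
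$$[0,1]^2\times[M_2-l+2\zeta,\ M_1-l-2\zeta].$$
The last interval contains one of the finitely many intervals $[j\zeta,(j+1)\zeta]\subset[-K,K]$. Grouping the samples by $j$ gives (O1).

For (O2), suppose $T_n(y')\ge T_n(y)+r$ and $M_1(y)\le2l$. Since $c_n\ge1/2$ for large $n$, we have $y_{(1)}\le e^{-r/4}y'_{(1)}$. The set $\{\xi>0,\ \beta>y_{(1)}\}$ is $\Pi_n^y$-null, and it contains
$$\{\xi>0,\ y'_{(1)}-\beta<(1-e^{-r/4})y'_{(1)}\}.$$
By Propositions 4.3–4.5, the $\Pi_n^{y'}$-mass of this set is bounded below with high probability. When $c<\infty$, this is because $Z_{1/c}>0$ to the right of $-\chi_1$. When $c=\infty$, the mass is $e^{-V_0}+o_p(1)$. ∎

It remains to prove the second part of Theorem 2.1(i). Pass to a subsequence with $\Lambda_n\to\Lambda\in(0,\infty]$. If $\Lambda<\infty$, the limit in Theorem 2.2(a) has a nonlinear regression function. It is therefore not normal, and it lies at a positive distance from the normal laws. If $\Lambda=\infty$, apply Theorem 2.2(b) when $c\le1/2$ and Theorem 2.1(iii) when $c>1/2$. ∎

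## 5 Discussion

The two thresholds have different causes. The first arises because the endpoint is known far more precisely than $\tau$ and $\xi$, so that the curvature of $\mu=\beta+\tau/\xi$ becomes visible. The second arises when a few of the smallest observations carry most of the information about $\beta$. For $\xi_0=3,4,5$, the scale $\Gamma(2\xi_0+3)$ is about $4\times10^4$, $4\times10^6$ and $5\times10^8$, whereas $e^{2\xi_0}$ is about $400$, $3000$ and $22000$. These figures only illustrate the growth, since the theorems are asymptotic.

The process $Z_\alpha$ also appears for location families whose density behaves like $x^{\alpha-1}$ at an endpoint (Ibragimov and Has'minskii, 1981, Chapters V and VI). A GEV with shape $-c$ has this behavior at its upper endpoint, with $\alpha=1/c$. Theorem 2.2(c) shows that shape $c\log n$ produces the same limit at the lower endpoint. The threshold $\frac12\log n$ is thus the heavy-tailed counterpart of the classical threshold $-\frac12$.

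Observed information is essential near the second threshold. The expected information for $\beta$ is $n\sigma_0^{-2}(1+1/\xi_0)^2\Gamma(2\xi_0+1)$. For $c\le1/2$ and $\xi_0\to\infty$, the observed information is asymptotic to $J_n/\sigma_0^2$. If $\log n=2\xi_0+x\sqrt{2\xi_0}$ with $x$ fixed, their ratio tends to $\Phi(x)$ by the central limit theorem for the gamma law.

Our limits hold in probability or in distribution, because $\theta_0$ moves with $n$. We have not treated priors outside Condition 1, or block maxima that are only approximately GEV distributed.

## Appendix A. Proofs of the general criteria

*Proof of Lemma 3.1.* By (C1), on every ball $L_n$ is strictly concave with probability tending to one, and
$$L_n(h)-L_n(0)=L_n'(0)^Th-\tfrac12h^TH_*h+o_p(1).$$
Hence there is a local maximizer $\hat h=H_*^{-1}L_n'(0)+o_p(1)$, and it is the only stationary point in any fixed ball containing it. Uniformly for bounded $k$, $L_n(\hat h+k)-L_n(\hat h)\to-k^TH_*k/2$.

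On the event $\|\hat h\|\le K$, (C2) bounds this difference by $-\lambda_K\|k\|^2/2$ throughout $B_K$. By dominated convergence, the posterior and $N(\hat h,H_*^{-1})$, both conditioned on $B_K$, are at distance $o_p(1)$ on that event. Now let $K\to\infty$ and use (C3) and $\hat h=O_p(1)$. ∎

*Proof of Lemma 3.2.* Suppose $\|N(0,I)-N(a,\Sigma)\|\le1-\delta/2$. One-dimensional projections show that $\|a\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded in terms of $\delta$. Such laws have uniformly bounded densities and are uniformly absolutely continuous with respect to $N(0,I)$. By affine invariance, there is $\delta'\le\delta/4$ such that, for nondegenerate normal laws $N$ and $N'$,
$$\|N-N'\|\le1-\delta/2\ \text{ and }\ N(A)\le\delta'\quad\Longrightarrow\quad N'(A)<\delta/2 .$$

Consequently, suppose two laws are within $1-\delta$ of each other, and the second gives mass at least $\delta$ to a null set of the first. Then they cannot both be at distance less than $\delta'$ from the normal laws. An injective Borel map sends Borel sets to Borel sets, so it preserves both hypotheses.

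Fix $\epsilon$ and take $m$ from (O1). Choose $r$ so that, for large $n$, $T_n$ falls in any closed interval of length $r$ with probability at most $\epsilon/m$. Apply (O2), and let $\delta$ be the smaller of the two constants. Within each of the $m$ events, intersected with the event of (O2), the samples with $D_n(\psi_n)<\delta'$ have values of $T_n$ in one interval of length $r$. Thus $\limsup_nP\{D_n(\psi_n)<\delta'\}\le3\epsilon$. ∎

## Appendix B. Sums of high powers

*Proof of Lemma 4.1.* We have $\omega_n=\int_0^l(1-x/l)^{2\xi_0}e^x\,dx$. If $0<c\le1/2$, Fatou's lemma gives $\liminf\omega_n\ge\int_0^\infty e^{(1-2c)x}dx=\infty$. If $c_n\le1/8$, the integrand is at least $e^{x/2}$ on $[0,l/2]$, so $\omega_n\ge2(n^{1/4}-1)$, while $c_n\ge1/l$. In both cases $\omega_nc_n^2\to\infty$.

The number of $E_i$ above $l$ has mean one. Each of them satisfies $E_i^{\xi_0}=O_p(l^{\xi_0})$ and $E_i/\xi_0=O_p(1/c_n)$. Their contributions to the three sums are therefore $o_p(J_n)$, $o_p(\sqrt{J_n})$ and $o_p(J_n)$. We may restrict the sums to $E_i\le l$.

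Let $G$ have density proportional to $x^{2\xi_0}e^{-x}$ on $(0,l)$. Integration by parts gives
$$\mathbb EG=2\xi_0+1-l/\omega_n,\qquad\mathbb EG^2\le(2\xi_0+2)\,\mathbb EG .$$

- The first restricted sum has mean $J_n$ and variance at most $l^{2\xi_0}J_n=o(J_n^2)$.
- Since $x^{\xi_0}(x-1-\xi_0)e^{-x}$ is the derivative of $-x^{\xi_0+1}e^{-x}$, the second has mean $-l^{\xi_0}/c_n=o(\sqrt{J_n})$. Its variance is at most $J_n\mathbb E(G-1-\xi_0)^2/\xi_0^2=O(J_n)$.
- The third has mean $J_n\mathbb E|G/\xi_0-2|$. When $\xi_0\to\infty$, the displayed formulas give $\mathbb EG/\xi_0\to2$ and $\mathbb E(G/\xi_0-2)^2\to0$. ∎

## Appendix C. Proof of Proposition 4.3

In this appendix, $C$, $C_0$ and $c_0$ are positive absolute constants, and $p_\theta(y)$ is the joint density of the sample.

**Step 1: invariance.** Let $F(\theta,y)\ge0$ be unchanged when the same increasing affine map acts on the data and on $(\tau,\mu)$. Then $\mathbb E_\theta F(\theta,Y)$ depends only on $\xi$, and we denote it by $\mathbb E_\xi F$. Put
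$$m_\xi^F(y)=\iint F(\theta,y)\,p_\theta(y)\,\tau^{-1}d\tau\,d\mu,$$
and write $m_\xi$ when $F=1$.

Write $y=a+\lambda u$ with $\lambda>0$, $u_1=0$ and $|u_2|=1$. Then $dy=\lambda^{n-2}da\,d\lambda\,\nu(du)$, where $\nu$ is counting measure in $u_2$ times Lebesgue measure in the later coordinates. The substitution $(\tau,\mu)=(1/\lambda,-a/\lambda)$ gives $\int m_\xi^F\,d\nu=\mathbb E_\xi F$. In particular, $m_\xi$ is the $\nu$-density of the configuration $u$. Since $m_\xi^F(a+\lambda u)=\lambda^{1-n}m_\xi^F(u)$,
$$\mathbb E_{\theta_0}\{m_\xi^F(Y)/m_{\xi_0}(Y)\}\le\mathbb E_\xi F.\tag{C.1}$$

**Step 2: the normalizing constant.** Let $|\xi/\xi_0-1|\le n^{-1/2}$. Compare $\theta_0$ with the parameter that has shape $\xi$ and the same $\beta$ and $\sigma$. By data processing,
$$\mathrm{KL}(m_{\xi_0}\|m_\xi)\le n\{-\log\rho+\gamma(\rho-1)+\Gamma(1+\rho)-1\}\le C .$$
Hence $\mathbb E_{\theta_0}|\log(m_\xi/m_{\xi_0})|\le C+2$. Jensen's inequality over this range of $\xi$, together with (4.4), gives
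$$\int g(\xi)\frac{m_\xi(Y)}{m_{\xi_0}(Y)}\,d\xi\ \ge\ \frac{g(\xi_0)\xi_0}{\sqrt n}\,e^{-O_p(1)}.\tag{C.2}$$

**Step 3: a test for the shape.** Under $P_\theta$, the residuals $\mathcal E_i(\theta)=-\log P_\theta(Y_i)$ are i.i.d. standard exponential. Let $(e_1,e_2,e_3)=(1/2,1,2)$ and $k_j=\lceil n(1-e^{-e_j})\rceil$. Let $R_j$ be the $k_j$th smallest residual. It belongs to the $k_j$th largest observation, which we call $Y^{[j]}$. Put
$$\Delta(\theta)=\max_j|\log(R_j/e_j)|,\qquad\tilde\xi=\log_2\frac{Y^{[1]}-Y^{[2]}}{Y^{[2]}-Y^{[3]}} .$$
Hoeffding's inequality gives $P_\theta\{\Delta(\theta)>x\}\le Ce^{-c_0nx^2}$ for $x\le1/10$.

We have $Y^{[j]}-Y^{[j+1]}=\tau\int_{\log R_j}^{\log R_{j+1}}e^{-\xi x}dx$. The logarithmic derivative of this integral in either limit is at most $|\xi|+1/\log(R_{j+1}/R_j)$ in absolute value. Therefore, when $\Delta(\theta)\le1/10$,
$$|\tilde\xi-\xi|+\left|\log\frac{Y^{[1]}-Y^{[2]}}{\tau(2^\xi-1)/\xi}\right|\le C(2+\xi)\Delta(\theta).\tag{C.3}$$

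Let $A=\{|\tilde\xi-\xi_0|\le K_0\xi_0/\sqrt n\}$. This is an invariant event, and $P_{\theta_0}(A)$ is close to one when $K_0$ is large. Put $d=|\xi/\xi_0-1|$, so that $2+\xi\le\xi_0(3+d)$. If $d\ge2K_0/\sqrt n$, then (C.3) shows that $A$ forces $\Delta(\theta)\ge c_0\min(d,1)$. Adjusting the constants,
$$P_\xi(A)\le C\exp\{-c_0n\min(d,1)^2\},\qquad d\ge2K_0/\sqrt n.\tag{C.4}$$

Very large $\xi$ needs a bound that keeps decreasing. For $\xi>0$ we have $2^{\tilde\xi}\ge(R_2/R_1)^\xi-1$. For large $n$, $A$ implies $\tilde\xi\le2\xi_0$, and hence $\log(R_2/R_1)\le2\xi_0/\xi$. Then at least $k_2-k_1\ge n/5$ of the $\log\mathcal E_i$ lie within $2\xi_0/\xi$ above another one. Their density is at most one, so
$$P_\xi(A)\le n2^n(2\xi_0/\xi)^{n/5}\le(\xi_0/\xi)^{n/10},\qquad\xi\ge C_0\xi_0.\tag{C.5}$$

**Step 4: the mass of the remaining parameters.** Call $\theta$ *typical* if $\Delta(\theta)\le K/\sqrt n$ and $|\max_i\mathcal E_i(\theta)-l|\le K$. Let $F$ be the indicator that $A$ occurs and $\theta$ is not typical. For large $n$,
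$$\mathbb E_\xi F\le\min\{P_\xi(A),\,p(K)\},\qquad p(K)=Ce^{-c_0K^2}+e^{-K}+\exp(-e^K).$$

Condition 1 bounds $g(\xi)$ above by a polynomial in $\xi$. Since $\xi_0\le n$, it also bounds $g(\xi_0)$ below by a negative power of $n$. By (C.4) and (C.5), the range $d>n^{-1/4}$ contributes $o\{g(\xi_0)\xi_0/\sqrt n\}$ to $\int g(\xi)\mathbb E_\xi F\,d\xi$. On the remaining range, (4.4) and (C.4) apply. Thus
$$\limsup_n\frac{\sqrt n}{g(\xi_0)\xi_0}\int g(\xi)\,\mathbb E_\xi F\,d\xi\le\int_{\mathbb R}\min\big\{p(K),\ 1_{\{|x|\le2K_0\}}+Ce^{-c_0x^2}\big\}dx .$$
For fixed $K_0$, the right side tends to zero as $K\to\infty$.

Now combine (C.1), (C.2) and Markov's inequality, choosing first $K_0$ and then $K$ large. With probability arbitrarily close to one, $A$ occurs, $\theta_0$ is typical, and the parameters that are not typical carry a finite and arbitrarily small share of the normalizing integral.

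**Step 5: typical parameters lie in a box.** Suppose $A$ occurs and both $\theta$ and $\theta_0$ are typical. The implied constants below depend only on $K$ and $K_0$.

The first term of (C.3) gives $\xi/\xi_0=1+O(n^{-1/2})$. The second, applied at $\theta$ and at $\theta_0$, gives
$$\log\sigma+\log(2^\xi-1)=\log(2^{\xi_0}-1)+O(\xi_0n^{-1/2}).$$
Hence $\kappa=O(n^{-1/2})$.

Next, $\exp(\kappa+\rho\max_iz_i)=l+O(1)$ gives $\max_iz_i=\log l+O(1/l)$. The same holds at $b=0$. Subtracting yields $|\log(1+b/Y_{(1)})|=O(c_n)$.

So every typical $\theta$ lies in $B_{K'}$ for some $K'$ that does not depend on $n$. The likelihood integral over this compact box is finite, which proves both assertions. ∎

## Appendix D. Proof of Proposition 4.5

**The case $c<\infty$.** Let $\alpha=1/c$ and $x_i=l^{\xi_0}Y_i$. The mean function of these points is
$$F_n(x)=\exp\{l(1-x^{-1/\xi_0})\}\le x^{1/c_n},$$
and it tends to $x^\alpha$. The points therefore converge in distribution to $(\chi_k)$. We have $\log Z_n(l^{-\xi_0}t)=\sum_i\varphi_n(x_i,t)$, where
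$$\varphi_n(x,t)=-(1+1/\xi_0)\log(1+t/x)+l\{x^{-1/\xi_0}-(x+t)^{-1/\xi_0}\}.$$
For $x$ and $x+t$ in compact subsets of $(0,\infty)$, $\varphi_n\to(\alpha-1)\log(1+t/x)$ uniformly.

Fix $\alpha'\in(\alpha,2)$, $T\ge1$ and $R\ge2T$. Constants below depend on $T$, $c$ and $\alpha'$, and $n$ is large. For $|t|\le T$ and $x>R$, we have $|\varphi_n|\le C/x$ and $|\partial_t^2\varphi_n|\le C/x^2$. Also,
$$\mathbb E\sum_{x_i>R}x_i^{-2}\le CR^{\alpha'-2},\qquad|F_n''(R+t)|\le CR^{\alpha'-2}.$$
Since $e^{\varphi_n}$ is the density ratio for a shift by $t$,
$$\mathbb E\sum_{x_i>R}\{e^{\varphi_n(x_i,t)}-1\}=F_n(R)-F_n(R+t).$$

Define the remainder
$$r_{n,R}(t)=\sum_{x_i>R}\varphi_n(x_i,t)-F_n(R)+F_n(R+t).$$
Then $r_{n,R}(0)=0$. The mean and variance of $r_{n,R}(T)$ are $O(R^{\alpha'-2})$, and so is $\mathbb E\sup_{|t|\le T}|r_{n,R}''(t)|$. Interpolation gives
$$\mathbb E\sup_{|t|\le T}|r_{n,R}(t)|\le CR^{\alpha'/2-1}.$$

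For fixed $R$, $\log Z_n(l^{-\xi_0}t)-r_{n,R}(t)$ converges in distribution, jointly with the smallest point and locally uniformly, to the logarithm of the $R$th approximant of $Z_\alpha$. The last bound passes to differences of these approximants, so they are locally uniformly Cauchy in probability. Letting $R\to\infty$ proves (a) and shows that $\log Z_\alpha$ is finite and continuous on $(-\chi_1,\infty)$.

**The case $c=\infty$.** Put $s=Y_{(1)}+b$ and $\delta_i=Y_{(i)}-Y_{(1)}$, so that $s=\delta_2e^{-c_nV}$. Since $Y_{(1)}/Y_{(2)}=(M_2/M_1)^{\xi_0}\to0$ in probability,
$$\delta_2^{-1/\xi_0}=M_2+o_p(1),\qquad V_0=M_1-M_2+o_p(1).$$
The description of $I_K$ follows from $\log(s/Y_{(1)})=c_n(V_0-V)$.

At $(\kappa,\rho)=(0,1)$, the density of the smallest observation, multiplied by $db$, equals $e^{-x}|dx|$ with $x=s^{-1/\xi_0}=\delta_2^{-1/\xi_0}e^{V/l}$. Uniformly for bounded $V$, this is proportional to $\{1+o_p(1)\}e^{-V}dV$.

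By (4.1), the log-likelihood of the other observations has $s$-derivative
$$-\sum_{i\ge2}\frac1{\delta_i+s}\left\{1+\frac{1-(\delta_i+s)^{-1/\xi_0}}{\xi_0}\right\}.$$
The braces equal $1+o_p(1)$ uniformly in $i$ and $s\ge0$, because $\delta_2^{-1/\xi_0}=o_p(\xi_0)$. Relative to its value at $s=0$, their likelihood is therefore
$$q_n=\prod_{i\ge2}(1+s/\delta_i)^{-1+o_p(1)}.$$

With probability tending to one,
$$\sum_{i\ge2}\frac{\delta_2}{\delta_i}\le2\sum_{E_i\le M_2}\Big(\frac{E_i}{M_2}\Big)^{2l}\le2\sum_ie^{3(E_i-M_2)/2}.$$
The last sum is $O_p(1)$, because $M_2-l=O_p(1)$, the terms $e^{3(E_i-l)/2}$ with $E_i\le l$ have total mean at most $2$, and the other terms total $O_p(1)$. Hence, with probability tending to one,
$$\exp\{-O_p(1)e^{-c_nV}\}\le q_n\le(1+e^{-c_nV})^{-1/2},$$
which proves (b). ∎
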